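# An $L^\infty$ Analysis of Weight Decay for Two-layer ReLU Networks without Neuron Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide two-layer networks trained with weight decay have small mean squared error even in high dimensions. Accuracy at every input is much harder to obtain. It is impossible for general targets of bounded norm, and the known guarantees for targets with few neurons require these neurons to be well separated. This paper removes the separation condition. The target is any bias-free ReLU network with $m$ neurons and bounded path norm, observed with noise at $n$ random points of the unit sphere in $\mathbb R^d$. For a student with a linear skip connection and any width $M\ge\sqrt n$, every global minimizer of the weight decay objective has uniform error $\tilde O(m^{4/3}(d^2/n)^{1/6})$. The exponents of $d$ and $n$ are sharp for regularization above the noise level. A polynomial rate also holds without the skip connection. The proof uses no dual certificate and rests on a dimension-free weighted positivity inequality for the ReLU kernel.

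## 1 Introduction

A trained network is often evaluated at inputs unlike its training data. This happens under distribution shift, under adversarial perturbation, and whenever the network is maximized to choose an action. These uses call for an error bound at every input. For two-layer ReLU networks, weight decay amounts to a penalty on the path norm [18], and this penalty gives $L^2$ error bounds that are free of the curse of dimensionality [4, 13]. Norm control alone cannot give the same in $L^\infty$: uniform recovery of bias-free networks of bounded norm is impossible with polynomially many samples [10].

The natural remaining case is a wide student and a narrow teacher. Here the existing analysis identifies the teacher's neurons one at a time, so its bounds depend on the smallest angle between them [1, 24]. When neurons of opposite signs nearly cancel, they cannot be identified and these bounds become vacuous. We address the following problem: *does weight decay recover every narrow teacher uniformly, from a number of samples polynomial in its width, the dimension and the inverse accuracy, however wide the student is?*

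We answer this question affirmatively for bias-free networks with uniform inputs on the sphere. Apart from a normalization, we assume nothing about the teacher's directions, signs or weights. The regularization constant does not depend on the teacher's width. With a linear skip connection, $\tilde O(m^8d^2\varepsilon^{-6})$ samples give uniform error $\varepsilon$, and the student's weight concentrates near the teacher's directions. Section 5 shows that the factor $d^2\varepsilon^{-6}$ cannot be improved when the regularization constant exceeds the noise level. Without the skip connection we obtain a larger polynomial.

The main difficulty is to exclude a cloud of small neurons far from the teacher. Such a cloud can be almost invisible in $L^2$ and still create a spike. At a minimizer, the correlation $\Psi(w)$ between the residual and the neuron with direction $w$ has the sign of that neuron's weight. We therefore test the optimality conditions against $\omega\Psi$, where $\omega$ is comparable to the distance from the teacher's directions. This succeeds if multiplication by $\omega$ has a nonnegative quadratic form in the reproducing kernel Hilbert space (RKHS) of the activation, up to a controlled correction. For one direction we prove such an inequality directly. For many directions we use the fact that nonnegativity survives sums and inverses, so the reciprocal of a sum of reciprocal distances is again admissible. This step does not depend on how the directions are arranged.

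**Related Literature.** The closest results are those of Akiyama and Suzuki [1], for teachers with orthogonal neurons, and Zhou and Ge [24], for separated neurons. Both analyze regularized wide students through dual certificates. They also study gradient dynamics, which we do not. Separation is likewise assumed in the recovery results of [22, 25].

Dual certificates come from the theory of sparse deconvolution [7, 12, 20], where guarantees for signed measures require separated atoms. Separation can be dropped there for positive measures [21]. Two algorithmic results for networks also avoid it: Chen, Klivans and Meka [8] use exact queries, and Zheng [23] treats positive weights. Both use specially designed algorithms and bound the $L^2$ error.

Dong and Ma [10] prove uniform recovery for Gaussian random fields. They point out that parameter recovery does not cover overparameterized models. A single neuron with a bias already prevents uniform recovery on the sphere [11], and related lower bounds hold for deeper networks [5]. To our knowledge, Theorem 1 is the first polynomial $L^\infty$ guarantee for weight decay that covers all narrow bias-free teachers.

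Several of our tools have classical counterparts. Testing an equation against a weighted copy of its solution is the idea behind Caccioppoli's inequality and Maz'ya's weighted positivity [17]. The reciprocal of a sum of reciprocals is the parallel sum of Anderson and Duffin [2]. We also use a perturbed maximum as in Ekeland's principle [14], and nested intervals as in Lepski's method [16].

**Notation.** Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, $d\ge2$, and $P$ its uniform distribution. The norm $\|\cdot\|_\infty$ is taken over $\mathbb S$, and $\nabla$ is the tangential gradient. We write $\sigma(t)=\max\{t,0\}$ and $\sigma_w(x)=\sigma(w\cdot x)$. For $w,w'\in\mathbb S$, let
$$D(w,w')=\sqrt{1-(w\cdot w')^2}=\|ww^\top-w'w'^\top\|_F/\sqrt2 .$$
This satisfies the triangle inequality, and $\min_\pm|w\pm w'|\le\sqrt2D(w,w')$. We put $D(w,W)=\min_{w'\in W}D(w,w')$. For kernels, $K\succeq K'$ means that $K-K'$ is positive semidefinite. The letters $c,C$ denote positive absolute constants, $\asymp$ is equality up to such constants, and $\tilde O$ hides logarithmic factors.

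## 2 Background

This section describes the learning problem and then collects the properties of the ReLU kernel that we need.

### 2.1 Teacher and Student Networks

**Assumption 1.** The teacher is
$$f^*(x)=\sum_{i=1}^m a_i\sigma(w_i\cdot x),\qquad w_i\in\mathbb S,\qquad \sum_{i=1}^m|a_i|\le1 .$$
We observe $y_t=f^*(x_t)+\xi_t$ for $t=1,\dots,n$. The inputs are i.i.d. with law $P$. The noise variables are i.i.d. centered Gaussians of variance at most one, independent of the inputs.

Let $W=\{w_1,\dots,w_m\}$, and let $\langle\cdot,\cdot\rangle_n$ and $\langle\cdot,\cdot\rangle_P$ be the empirical and population inner products. The student
$$f(x)=\theta_0\cdot x+\sum_{j=1}^M\alpha_j\sigma(\theta_j\cdot x)$$
is trained by minimizing
$$\frac12\|y-f\|_n^2+\frac\lambda2\sum_{j=1}^M\big(\alpha_j^2+|\theta_j|^2\big).\tag{1}$$
In the *skip* architecture $\theta_0$ is free and unpenalized, as in [19]. In the *plain* architecture $\theta_0=0$.

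Write the $j$-th neuron as $\hat a_j\sigma_{\hat w_j}$ with $\hat w_j\in\mathbb S$. Then $\alpha_j^2+|\theta_j|^2\ge2|\hat a_j|$, with equality after a rescaling that leaves $f$ unchanged. Minimizing (1) is therefore equivalent to minimizing
$$\frac12\|y-f\|_n^2+\lambda\sum_{j=1}^M|\hat a_j| .\tag{2}$$

### 2.2 The ReLU Kernel and Its Hilbert Space

The even part of $\sigma(t)$ is $|t|/2$. For $X\sim N(0,I_d)$, the arc-cosine formula [9] gives
$$K(w,w'):=\frac\pi2\,\mathbb E|w\cdot X||w'\cdot X|=\kappa(w\cdot w'),\qquad \kappa(t)=\sqrt{1-t^2}+t\arcsin t .$$
We have $\kappa'(t)=\arcsin t$ and $\kappa''(t)=(1-t^2)^{-1/2}$. Define $\kappa_l(p)=\sum_{k\ge0}c_{l,k}p^k$ by
$$\kappa(t)=\kappa_0(t^2),\qquad\kappa'(t)=t\kappa_1(t^2),\qquad\kappa''(t)=\kappa_2(t^2).$$
With $b_k=\binom{2k}k4^{-k}$, the coefficients are $c_{0,k}=b_k/(2k-1)^2$, $c_{1,k}=b_k/(2k+1)$ and $c_{2,k}=b_k$. By Stirling's formula there are constants $C_l'>0$ such that, for $\gamma=\frac52-l$ and $t\ge0$,
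$$c_{l,k}\asymp(1+k)^{-\gamma},\qquad\big|c_{l,\lfloor t\rfloor}^{-1}-C_l't^\gamma\big|\le C(1+t)^{\gamma-1}.\tag{3}$$

Let $\mathcal H$ be the RKHS of $K$ on $\mathbb S$. Inner products and norms without a subscript refer to $\mathcal H$. We use three consequences of the general theory [3].

* **(K1)** For a finitely supported signed measure $\mu$, the function $K\mu=\int K(\cdot,w)\,d\mu(w)$ satisfies $\langle h,K\mu\rangle=\int h\,d\mu$ for all $h\in\mathcal H$.
* **(K2)** If $h$ is a finite sum $\sum_kh_k$, and $h_k$ has norm at most $A_k$ in the RKHS of $(w\cdot w')^{2k}$, then $\|h\|^2\le\sum_kA_k^2/c_{0,k}$. In particular, $\mathcal H$ contains all even polynomials.
* **(K3)** Every $h\in\mathcal H$ has the form $h(w)=\mathbb E[\varphi(X)|w\cdot X|]$ with $\mathbb E\varphi^2<\infty$, so it is even and continuously differentiable. For $v\in\mathbb S$ and $e\perp v$, the functionals $h(v)$ and $e\cdot\nabla h(v)$ are represented by $\kappa(w\cdot v)$ and $\kappa'(w\cdot v)\,w\cdot e$. These functions are orthogonal, with squared norms $\kappa(1)$ and $\kappa'(1)|e|^2$.

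## 3 Weight Decay without Separation and Main Results

We first state the recovery theorem. We then state the two estimates in $\mathcal H$ from which it follows.

### 3.1 Uniform Recovery

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold, let $\delta\in(0,1)$, and put $\zeta=C_0\sqrt{\log(2/\delta)/n}$. Suppose that*
$$M\ge\sqrt n,\qquad\zeta\le\lambda\le\frac1{md},$$
*and let $L=\log(e/(d\lambda))$. With probability at least $1-\delta$, every global minimizer $\hat f$ of (1) satisfies the following.*

*(a) In the skip architecture,*
$$\sum_j|\hat a_j|\,D(\hat w_j,W)\le CL\,m^{4/3}(d\lambda)^{1/3},\qquad\|\hat f-f^*\|_\infty\le CL^{5/2}m^{4/3}(d\lambda)^{1/3}.$$

*(b) In the plain architecture,*
$$\|\hat f-f^*\|_\infty\le CL^2\Big[m^{4/9}(d\lambda)^{1/9}+m^{1/3}(\zeta/\lambda)^{1/2}\Big].$$

**Remark 1.** The choice $\lambda=\zeta$ in (a) gives error $\tilde O(m^{4/3}(d^2/n)^{1/6})$. The choice $\lambda=\zeta^{9/11}d^{-2/11}$ in (b) gives $\tilde O(m^{4/9}(d^2/n)^{1/22})$. Neither choice uses $m$, and neither bound involves $M$.

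**Remark 2.** The error bounds hold simultaneously for all test distributions on $\mathbb S$. They also imply that any maximizer of $\hat f$ maximizes $f^*$ up to twice the stated error.

**Remark 3.** The first inequality in (a) says that the student places little weight far from the teacher. It does not say that each teacher neuron is found, which would be false when neurons nearly cancel. In the plain architecture the student may need one further direction to represent a linear function. The treatment of this direction causes the weaker exponents in (b).

### 3.2 Localization and Extension in the RKHS

In both propositions, $W\subset\mathbb S$ is any nonempty set of at most $m$ points, $N\ge4$ is an integer, $\eta=N^{-1/2}$, and $L_0=1+\log(m/\eta)$.

**Proposition 2 (Localization).** *Let $\Psi\in\mathcal H$ satisfy $\|\Psi\|_\infty\le1$. There are a function $\omega:\mathbb S\to(0,\infty)$ and an element $g\in\mathcal H$ such that*

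1. *$D(w,W)\le\eta+Cm\,\omega(w)$ and $\omega(w)\le C\big(D(w,W)+\eta\sqrt{L_0}\big)$ for all $w\in\mathbb S$;*
2. *$\|g-\omega\Psi\|_\infty\le C\eta$;*
3. *$\langle g,\Psi\rangle\ge-CmL_0/\eta^2$.*

**Remark 4.** The last bound involves neither $d$ nor the RKHS norm of $\Psi$. This matters because that norm can be as large as $(d\lambda)^{-1/2}$ in our application.

**Proposition 3 (Extension).** *Let $\phi:W\to[-1,1]$ satisfy $|\phi(w)-\phi(w')|\le D(w,w')$. There is $h\in\mathcal H$ such that $|h-\phi|\le4\eta$ on $W$ and*
$$\|h\|\le CL_0^{3/4}\sqrt{m/\eta},\qquad|h(w)-h(w')|\le CL_0^{3/2}D(w,w')\quad\text{for all }w,w'\in\mathbb S .$$

## 4 Proofs of the Recovery Theorem and the RKHS Estimates

### 4.1 Proof of Theorem 1

Put $\tau=d\lambda\le1/m$ and $\zeta_0=\zeta/40$. If $C_0$ is large enough, then $\zeta\ge4/\sqrt n$, and with probability at least $1-\delta$,
$$\sup_{w\in\mathbb S}|\langle\xi,\sigma_w\rangle_n|\le\zeta_0,\qquad\sup_{w,w'\in\mathbb S}\big|\langle\sigma_w,\sigma_{w'}\rangle_n-\langle\sigma_w,\sigma_{w'}\rangle_P\big|\le\zeta_0 .\tag{4}$$
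Indeed, symmetrization and the contraction principle [15] reduce both suprema to linear classes, so both have expectation at most $C/\sqrt n$. For the second, we first write $4\sigma_w\sigma_{w'}=(\sigma_w+\sigma_{w'})^2-(\sigma_w-\sigma_{w'})^2$. Gaussian concentration given the inputs and the bounded differences inequality [6] control the deviations. The rest of the proof is deterministic on the event (4).

**Size of the minimizer.** Let $\Lambda=\sum_j|\hat a_j|$ and $E=\|\hat f-f^*\|_n$. The term $\theta_0\cdot x$ is a combination of two neurons with total weight $2|\theta_0|$. Since $m\le1/\lambda\le\sqrt n\le M$, the teacher is a competitor in (2). Hence
$$\tfrac12E^2+\lambda\Lambda\le\lambda+\zeta_0(1+\Lambda+2|\theta_0|).$$
By (4) and $d\zeta_0\le1/40$, we have $\|\sigma_w\|_n^2\le1/d$ and $\|\theta_0\cdot x\|_n^2\ge|\theta_0|^2/(2d)$. The triangle inequality then gives $|\theta_0|\le\sqrt{2d}\,E+\sqrt2(1+\Lambda)$. Using $2\zeta_0\sqrt{2d}\,E\le E^2/4+\zeta_0$, we obtain
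$$\tfrac14E^2+\lambda\Lambda\le\lambda+5\zeta_0(1+\Lambda)\le\lambda+\tfrac\lambda8(1+\Lambda).$$
Thus $\Lambda\le2$, $E^2\le9\lambda/2$ and $|\theta_0|\le8$. So $\hat f-f^*$ is a combination of neurons with total weight at most $19$. By (4), the residual correlation $R(w)=\langle y-\hat f,\sigma_w\rangle_n$ satisfies
$$\big|R(w)-\langle f^*-\hat f,\sigma_w\rangle_P\big|\le20\zeta_0=\zeta/2 .\tag{5}$$

**Optimality conditions.** Let $s_j=\operatorname{sign}\hat a_j$. Differentiating (2) shows that $R(\hat w_j)=\lambda s_j$ whenever $\hat a_j\ne0$.

Some neuron has $|\hat a_j|\le2/M$. Replace it by $t\sigma_w$, where $|t|=2/M$ and $tR(w)\ge0$. Since $\hat a_jR(\hat w_j)=\lambda|\hat a_j|$, the objective changes by at most $-\frac2M(|R(w)|-\lambda)+\frac8{M^2}$. This change is nonnegative, so
$$\|R\|_\infty\le\lambda+4/M\le\lambda+\zeta .\tag{6}$$

Define $\Delta=\sum_ia_i\delta_{w_i}-\sum_j\hat a_j\delta_{\hat w_j}$, which has total variation at most $3$, and let $\Psi=K\Delta$. For some $\ell\in\mathbb R^d$,
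$$f^*(x)-\hat f(x)=\frac12\int|w\cdot x|\,d\Delta(w)+\ell\cdot x .\tag{7}$$
Also $R(w)-R(-w)=\bar r\cdot w$, where $\bar r=\frac1n\sum_t(y_t-\hat f(x_t))x_t$. By (6), $|\bar r|\le2\lambda+2\zeta$.

The $P$-average of a positively 2-homogeneous function is its Gaussian average divided by $d$. Adding and subtracting (5) at $\pm w$ therefore gives
$$\Big|R(w)+R(-w)-\frac{\Psi(w)}{\pi d}\Big|\le\zeta,\qquad|\bar r-\ell/d|\le\zeta .$$
Consequently,
$$\|\Psi\|_\infty\le5\pi\tau,\qquad\|\Psi\|^2=\int\Psi\,d\Delta\le15\pi\tau,\qquad|\ell|\le5\tau .\tag{8}$$
At a nonzero neuron we also have $s_j\Psi(\hat w_j)\ge\pi d(2\lambda-|\bar r\cdot\hat w_j|-\zeta)$.

In the skip architecture, optimality in $\theta_0$ gives $\bar r=0$. In the plain architecture, choose $v\in\mathbb S$ with $\bar r=|\bar r|v$, and note that $2(1-|v\cdot w|)\ge D(w,v)^2$. It follows that
$$s_j\Psi(\hat w_j)\ge\begin{cases}\pi\tau&\text{(skip)},\\ \pi\tau\big(D(\hat w_j,v)^2-3\zeta/\lambda\big)&\text{(plain)}.\end{cases}\tag{9}$$

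**Location of the neurons.** Let $W'=W$ in the skip case and $W'=W\cup\{v\}$ in the plain case. Take $N=4\lceil(m\tau)^{-2/3}\rceil$, so that $\eta\asymp(m\tau)^{1/3}$ and $L_0\le CL$. Apply Proposition 2 to $W'$ and $\Psi/(5\pi\tau)$, and multiply the resulting $g$ by $5\pi\tau$. By (K1),
$$\begin{aligned}\sum_j|\hat a_j|\,\omega(\hat w_j)\,s_j\Psi(\hat w_j)&=\sum_ia_i\omega(w_i)\Psi(w_i)+\int(g-\omega\Psi)\,d\Delta-\langle g,\Psi\rangle\\&\le C\tau\eta\sqrt L+C\tau\eta+C\tau^2mL/\eta^2\\&\le C\tau L\eta .\end{aligned}\tag{10}$$

Write $D_j=D(\hat w_j,W')$ and $S=\sum_j|\hat a_j|D_j$. In the skip case, (9) and (10) give $\sum_j|\hat a_j|\omega(\hat w_j)\le CL\eta$. Property 1 then gives
$$S\le CmL\eta ,\tag{11}$$
which is the first claim in (a).

In the plain case, put $r_0=(6\zeta/\lambda)^{1/2}\le\sqrt6$. A neuron with $D(\hat w_j,v)<r_0$ has $\omega(\hat w_j)\le C(r_0+\eta\sqrt L)$. Together, these neurons contribute at least $-C\tau(r_0^3+L\eta)$ to the left side of (10). Therefore
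$$\sum_{j:\,D(\hat w_j,v)\ge r_0}|\hat a_j|\,\omega(\hat w_j)D(\hat w_j,v)^2\le C(L\eta+r_0^3).$$
If $D_j\ge r_0+2\eta$, then $j$ occurs in this sum and $D_j^3\le Cm\,\omega(\hat w_j)D(\hat w_j,v)^2$. Hölder's inequality and $\Lambda\le2$ yield
$$S\le C\big[(mL\eta)^{1/3}+m^{1/3}r_0\big].\tag{12}$$

**Uniform error.** Fix $x\in\mathbb S$. The function $\phi(w)=|w\cdot x|/2$ is 1-Lipschitz for $D$. Let $h$ be given by Proposition 3 for its restriction to $W'$. Then $|\phi(w)-h(w)|\le4\eta+CL^{3/2}D(w,W')$ on all of $\mathbb S$. By (7), (8) and (K1),
$$\begin{aligned}|f^*(x)-\hat f(x)|&\le|\ell|+\|h\|\,\|\Psi\|+\int|\phi-h|\,d|\Delta|\\&\le5\tau+CL^{3/4}\sqrt{m\tau/\eta}+12\eta+CL^{3/2}S\\&\le CL^{3/2}(\eta+S).\end{aligned}$$
Substituting (11) or (12) proves the theorem. $\square$

### 4.2 Proof of Proposition 2

For $v\in\mathbb S$, let $\mathcal H_v=\{h\in\mathcal H:h(v)=0,\ \nabla h(v)=0\}$. This subspace is closed by (K3). We will move $\Psi$ into such subspaces by subtracting narrow bumps.

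Let $\vartheta_k=\max\{0,N-|k-2N|\}$. For $l=0,1$, define
$$\chi_l(p)=\frac1{Z_l}\sum_kc_{l,k}\vartheta_kp^k,\qquad Z_l=\sum_kc_{l,k}\vartheta_k .$$
For $A\in\mathbb R$ and $e\perp v$, define the even polynomial
$$B_{v,A,e}(w)=A\,\chi_0\big((w\cdot v)^2\big)+(w\cdot v)(w\cdot e)\,\chi_1\big((w\cdot v)^2\big).$$
It has value $A$ and gradient $e$ at $v$.

Each $\chi_l$ is a convex combination of powers $p^k$ with $N<k<3N$. Hence $0\le\chi_l\le p^N$ and $0\le\chi_l'\le3Np^N$ on $[0,1]$. With $D=D(w,v)$, we have $(w\cdot v)^{2N}\le \exp(-D^2/\eta^2)$, $|\nabla(w\cdot v)^2|\le2D$ and $|w\cdot e|\le D|e|$. These bounds give
$$|B_{v,A,e}(w)|+\eta|\nabla B_{v,A,e}(w)|\le C_1(|A|+\eta|e|)\exp\Big(-\frac{D(w,v)^2}{2\eta^2}\Big)\tag{13}$$
for an absolute constant $C_1\ge1$.

The next lemma is the weighted positivity inequality for one direction. It is proved in Section 4.3.

**Lemma 1.** *Let $B=B_{v,A,e}$ with $|A|+\eta|e|\le10$. There is a positive function $U$ on $\mathbb S$, continuously differentiable away from $\pm v$, such that*
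$$cD(w,v)\le1/U(w)\le C\big(D(w,v)+\eta\big).\tag{14}$$
*Multiplication by $U$ is a bounded operator on $\mathcal H_v$, and*
$$\langle Ug,g\rangle\ge\frac12\|g\|^2+\frac{c\eta^2}{\log N}\langle g,B\rangle^2\qquad\text{for all }g\in\mathcal H_v .\tag{15}$$

We first choose centers at which $\Psi$ is not steep. For each $w\in W$, let $w'$ maximize $\Psi(\cdot)-2D(\cdot,w)^2/\eta^2$ over $\mathbb S$. Comparison with the value at $w$ gives $D(w',w)\le\eta$. The first-order condition then gives $|\nabla\Psi(w')|\le4/\eta$.

Let $r=\eta\sqrt{2\log(2C_1m)}$. Among the points $w'$, choose a maximal subset $V=\{v_i\}$ with pairwise distances at least $r$. Then $|V|\le m$, and for all $w\in\mathbb S$,
$$D(w,W)-\eta\le D(w,V)\le D(w,W)+\eta+r .\tag{16}$$

Consider the linear map that sends $(A_i,e_i)_i$ to the values and gradients of $\sum_iB_{v_i,A_i,e_i}$ at the points of $V$. Use the norm $\max_i(|A_i|+\eta|e_i|)$. By (13) and the choice of $r$, this map differs from the identity by an operator of norm at most $1/2$. The values and gradients of $\Psi$ on $V$ have norm at most $5$. Hence there are bumps $B_i=B_{v_i,A_i,e_i}$ with $|A_i|+\eta|e_i|\le10$ such that
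$$\Psi_0:=\Psi-\sum_iB_i\in\mathcal H_V:=\bigcap_i\mathcal H_{v_i}.$$

Let $U_i$ be given by Lemma 1 for $B_i$, and set
$$\omega=\Big(\sum_iU_i\Big)^{-1}.$$
Since $U_i$ is differentiable at the other centers, multiplication by $U_i$ preserves $\mathcal H_V$. By (15), multiplication by $\sum_iU_i$ is bounded and coercive on $\mathcal H_V$. The Lax–Milgram theorem shows that it is invertible there. Thus $g:=\omega\Psi_0$ belongs to $\mathcal H_V$.

Property 1 follows from (14), (16) and $|V|\le m$. For property 2, we use (13) and (14):
$$|g-\omega\Psi|\le\frac{\sum_i|B_i|}{\sum_iU_i}\le\max_i\frac{|B_i|}{U_i}\le C\eta .$$
Finally, $\Psi=\sum_i(U_ig+B_i)$, so (15) gives
$$\langle g,\Psi\rangle\ge\sum_i\Big(\frac{c\eta^2}{\log N}\langle g,B_i\rangle^2+\langle g,B_i\rangle\Big)\ge-\frac{m\log N}{4c\eta^2}.$$
This is property 3. $\square$

### 4.3 Proof of Lemma 1

We reduce the lemma to three kernels in one variable. Put
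$$\epsilon=\frac1{8+\log N},\qquad\beta=\frac12-\epsilon ,$$
so that $\epsilon\le1/8$ and $N^\epsilon\le3$. For $l=0,1$, let $\bar\kappa_l=\kappa_l/\kappa_l(1)$ and $\tilde\chi_l=\chi_l-\bar\kappa_l$. Let $\bar\kappa_2=\tilde\chi_2=0$. For $p,p'\in[0,1)$, define
$$K_l(p,p')=\kappa_l(pp')-\kappa_l(p)\bar\kappa_l(p')=\sum_kc_{l,k}\big(p^k-\bar\kappa_l(p)\big)\big(p'^k-\bar\kappa_l(p')\big).$$

**Lemma 2.** *There is an analytic function $u$ on $[0,1)$ with $u(p)\asymp(1-p)^{-\beta}$ such that, for $l=0,1,2$,*
$$\frac{u(p)+u(p')}2K_l(p,p')\succeq K_l(p,p')+c\,\epsilon N^{l-1}\tilde\chi_l(p)\tilde\chi_l(p').$$

*Proof.* Let $(Ig)(t)=\int_0^t(t-s)^{\beta-1}g(s)\,ds$ and $E_k=I\mathbf 1_{[k,k+1)}$. Define
$$\bar u(p)=\sum_{k\ge0}\bar u_kp^k,\qquad\bar u_k=\int_k^{k+1}E_0(t)\,dt\asymp(1+k)^{\beta-1}.$$
Then $\bar u(p)\asymp(1-p)^{-\beta}$. We will take $u=\bar u+C$.

Fix $l$, and write $\gamma=\frac52-l$ and $c_k=c_{l,k}$. Fix finitely many points $p_i\in[0,1)$ and real coefficients $\nu_i$. Set
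$$f_k=c_k\sum_i\nu_i\big(p_i^k-\bar\kappa_l(p_i)\big),\qquad F(p)=\sum_kf_kp^k=\sum_i\nu_iK_l(p,p_i),$$
$$\mathcal E=\sum_kf_k^2/c_k=\sum_{i,i'}\nu_i\nu_{i'}K_l(p_i,p_{i'}).$$
Let $g(t)=f_{\lfloor t\rfloor}$ and $G(t)=\int_t^\infty g$. It suffices to prove that
$$\sum_i\nu_i\bar u(p_i)F(p_i)\ge c\,\epsilon N^{l-1}\Big(\sum_i\nu_i\tilde\chi_l(p_i)\Big)^2-C\mathcal E .\tag{17}$$
In this proof, constants in $O(\cdot)$ may depend on $p_i$ and $\nu_i$. They are used only to justify convergence.

*Step 1: an integral formula.* The $k$-th Taylor coefficient of $\bar uF$ is $\int_k^{k+1}Ig$. For $l=2$, the sequence $f_k$ decays geometrically and $\sum_i\nu_ip_i^k=f_k/c_k$.

For $l\le1$, we have $\sum_kf_k=0$ and $f_k=O(k^{-\gamma})$ with $\gamma\ge3/2$. Therefore
$$Ig(t)=t^{\beta-1}\Big(\int_0^t\big[(1-s/t)^{\beta-1}-1\big]g(s)\,ds-G(t)\Big).\tag{18}$$
Splitting the integral at $t/2$ shows that both terms in parentheses are $O(t^{-1/2})$, even with $|g|$ in place of $g$. Since $\beta<1/2$, the function $Ig$ is integrable. Moreover $F(p)=O((1-p)^{1/2})$, so $\bar u(p)F(p)\to0$ as $p\to1$. Abel's theorem gives $\int_0^\infty Ig=0$. The sequences $\sum_i\nu_ip_i^k$ and $f_k/c_k$ differ by a constant, which thus contributes nothing.

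In all three cases we conclude that
$$\sum_i\nu_i\bar u(p_i)F(p_i)=\int_0^\infty c_{\lfloor t\rfloor}^{-1}\,g(t)\,Ig(t)\,dt .\tag{19}$$

*Step 2: replacing the weight by a power.* Let $Q=\int_0^\infty t^\gamma g\,Ig\,dt$ and $\|h\|_*^2=\int_0^\infty(1+t)^{\gamma-2}h^2\,dt$. By (3) and the Cauchy–Schwarz inequality, (19) differs from $C_l'Q$ by at most $C\mathcal E^{1/2}\|Ig\|_*$.

We have $E_k(t)=E_0(t-k)\le C(1+t-k)^{-1/2}$ for $t\ge k$, and $E_k(t)=0$ for $t<k$. For $l=1,2$, this gives $\|E_k\|_*^2\le C(1+k)^{\gamma-3/2}$.

For $l=0$, we also use $|E_k(t)-E_0(t)|\le Ck\,t^{-3/2}$ for $t\ge2k+2$. This gives
$$\|E_k-E_0\|_*^2\le C(1+k)^{1/2}\log(2+k)\le C(1+k)^{\gamma-3/2}.$$
Now $Ig=\sum_kf_kE_k$, and for $l=0$ this equals $\sum_kf_k(E_k-E_0)$. Hence in each case
$$\|Ig\|_*\le C\sum_k|f_k|(1+k)^{\gamma/2-3/4}\le C\mathcal E^{1/2}.$$
The left side of (17) is therefore at least $C_l'Q-C\mathcal E$.

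*Step 3: positivity of $Q$.* Let $\rho=\gamma+\beta-1=2-l-\epsilon$. The function $g(t)t^{\rho/2}$ is integrable. For $\alpha>0$, put
$$T(\alpha)=\iint g(s)g(t)(st)^{\rho/2}e^{-\alpha|\log(s/t)|}\,ds\,dt=\frac1\pi\int_{\mathbb R}\frac{\alpha}{\alpha^2+x^2}\Big|\int_0^\infty g(t)t^{\rho/2+\mathrm ix}\,dt\Big|^2dx .$$
The second expression shows that $T(\alpha)\ge0$ and that $\alpha T(\alpha)$ is nondecreasing. Expand
$$(1-x)^{\beta-1}=\sum_{k\ge0}\hat b_kx^k,\qquad\hat b_k=b_k\prod_{j=0}^{k-1}\Big(1+\frac{2\epsilon}{2j+1}\Big).$$

For $l=2$, we have $\rho<0$ and $2Q=\sum_{k\ge0}\hat b_kT(k-\rho/2)\ge0$. This proves (17) in that case.

For $l\le1$, insert (18) into $Q$. The bounds following (18) justify termwise integration. Integration by parts gives
$$2\int_0^\infty t^\rho gG\,dt=\rho\int_0^\infty t^{\rho-1}G^2\,dt=\iint g(s)g(t)\min\{s,t\}^\rho\,ds\,dt=T(\rho/2).\tag{20}$$
The boundary term at infinity vanishes because $t^\rho G^2=O(t^{\beta+1-\gamma})$. Using $T\ge0$ and the monotonicity of $\alpha T(\alpha)$, we get
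$$2Q=\sum_{k\ge1}\hat b_kT(k-\rho/2)-T(\rho/2)\ge(\Sigma-1)\,T(\rho/2),\qquad\Sigma=\sum_{k\ge\rho}\frac{\rho\,\hat b_k}{2k-\rho}.$$

We claim that $\Sigma\ge1+\epsilon/4$. The numbers $b_k/(2k-1)$, $k\ge1$, are the Taylor coefficients of $1-\sqrt{1-x}$. They sum to $1$, and the first equals $1/2$.

* If $\rho=1-\epsilon$, the $k$-th term of $\Sigma$ is $b_k/(2k-1)$ times a factor. This factor is at least $1-2\epsilon^2$ for $k=1$, and at least $1+\epsilon-2\epsilon^2$ for $k\ge2$. So $\Sigma\ge1+\epsilon/2-2\epsilon^2\ge1+\epsilon/4$.
* If $\rho=2-\epsilon$, each term with $k\ge2$ is at least $(2-\epsilon)(1+2\epsilon)b_k/(2k-1)$. So $\Sigma\ge(1-\epsilon/2)(1+2\epsilon)\ge1+\epsilon$.

Thus $Q\ge\epsilon\,T(\rho/2)/8$.

*Step 4: the bump term.* Let $l\le1$. Summation by parts gives
$$\sum_i\nu_i\tilde\chi_l(p_i)=\frac1{Z_l}\sum_k\vartheta_kf_k=\frac1{Z_l}\sum_{k=N+1}^{3N}(\vartheta_k-\vartheta_{k-1})\,G(k).$$
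Here $|\vartheta_k-\vartheta_{k-1}|=1$ and $Z_l\asymp N^{2-\gamma}$. Since $G$ is affine between integers, $G(k)^2\le4\int_{k-1}^kG^2$. By the Cauchy–Schwarz inequality and (20),
$$\Big(\sum_i\nu_i\tilde\chi_l(p_i)\Big)^2\le CN^{2\gamma-3}\int_N^{3N}G^2\le CN^{2\gamma-2-\rho}\,T(\rho/2)\le CN^{1-l}\,T(\rho/2).$$
The last step uses $2\gamma-2-\rho=1-l+\epsilon$. Together with Steps 2 and 3, this proves (17). $\square$

We return to Lemma 1. For $w\ne\pm v$, write $w=zv+q$ with $q\perp v$, and let $p=z^2$. Use primes for the same quantities at $w'$. The Taylor coefficients of $\kappa$ are nonnegative and summable, and $|zz'|+|q\cdot q'|\le1$. We may therefore expand
$$K(w,w')=\sum_{l\ge0}\kappa^{(l)}(zz')\frac{(q\cdot q')^l}{l!}.$$
By induction, each $\kappa^{(l)}$ with $l\ge2$ is a nonnegative combination of functions $t^a(1-t^2)^{-b-1/2}$ with integers $a,b\ge0$. So $\kappa^{(l)}/\kappa''$ has nonnegative Taylor coefficients. The terms with $l\ge2$ thus sum to $K_2(p,p')\Gamma(w,w')$ for a kernel $\Gamma\succeq0$.

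Subtracting the projections onto the representers in (K3), we find that the reproducing kernel of $\mathcal H_v$ is
$$K_v(w,w')=K_0(p,p')+zz'(q\cdot q')K_1(p,p')+K_2(p,p')\Gamma(w,w').$$
Lemma 2 and the Schur product theorem give
$$\frac{u(p)+u(p')}2K_v\succeq K_v+c\,\epsilon\Big[\eta^2\tilde\chi_0(p)\tilde\chi_0(p')+zz'(q\cdot q')\tilde\chi_1(p)\tilde\chi_1(p')\Big].\tag{21}$$

Take finitely many points $w^i\ne\pm v$, with coordinates $z_i,q_i,p_i$, and real coefficients $\nu_i$. Put
$$h=\sum_i\nu_iK_v(\cdot,w^i),\qquad h^u=\sum_i\nu_iu(p_i)K_v(\cdot,w^i).$$
By (K3), the projection of $B$ onto $\mathcal H_v$ is $A\tilde\chi_0(p)+z(q\cdot e)\tilde\chi_1(p)$. Since $|A|+\eta|e|\le10$,
$$\eta^2\langle h,B\rangle^2\le200\Big[\eta^2\Big(\sum_i\nu_i\tilde\chi_0(p_i)\Big)^2+\Big|\sum_i\nu_iz_iq_i\tilde\chi_1(p_i)\Big|^2\Big].$$
Hence (21) implies, for an absolute constant $c'>0$,
$$\langle h^u,h\rangle\ge\Phi(h):=\|h\|^2+c'\epsilon\eta^2\langle h,B\rangle^2 .\tag{22}$$

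It remains to make the multiplier bounded. Choose $0<s\le\eta$ so small that $s\Phi(g)\le\|g\|^2$ for all $g\in\mathcal H$. Define
$$\frac1{U(w)}=s+\frac1{u(p)}\quad(w\ne\pm v),\qquad U(\pm v)=\frac1s .$$
With $D=D(w,v)$, we have $1/u(p)\asymp D^{1-2\epsilon}$. Since $\eta^{-2\epsilon}=N^\epsilon\le3$, we also have $D\le D^{1-2\epsilon}\le3(D+\eta)$. This proves (14).

Every finite combination of the functions $K_v(\cdot,w)$ can be written as $g=h+sh^u$. The rule $K_v(\cdot,w)\mapsto U(w)K_v(\cdot,w)$ sends this $g$ to $h^u$. By (22), $s\|h^u\|\le\|g\|$. The rule is therefore well defined and extends to a bounded operator on $\mathcal H_v$. By the reproducing property, its adjoint is multiplication by $U$. For $g$ as above,
$$\langle Ug,g\rangle=\langle g,h^u\rangle=\langle h,h^u\rangle+s\|h^u\|^2\ge\Phi(h)+\Phi(sh^u)\ge\tfrac12\Phi(g).$$
Such functions $g$ are dense in $\mathcal H_v$, and $\epsilon\asymp1/\log N$. This proves (15). $\square$

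### 4.4 Proof of Proposition 3

We first turn bounded statistics into elements of $\mathcal H$. For $w\in W$, let $\mathbb P_w$ be the law of an i.i.d. sequence $X_1,X_2,\dots$ whose density with respect to $N(0,I_d)$ is $(w\cdot x)^2$. Let $Y$ be a function of $X_1,\dots,X_k$ with $|Y|\le Y_{\max}$.

For $k\le j<2k$ and $w\in\mathbb S$, consider the unit vectors $e_w^j=\prod_{i\le j}(w\cdot X_i)$ in $L^2(N(0,I_d)^{\otimes j})$. Their inner products are $(w\cdot w')^j$. Let $\Pi_j$ be the orthogonal projection onto the span of $\{e_w^j:w\in W\}$. Let $A_j=\Pi_jY\Pi_j$, where $Y$ acts by multiplication. This operator has rank at most $m$ and operator norm at most $Y_{\max}$. Its Hilbert–Schmidt norm is therefore at most $\sqrt m\,Y_{\max}$. Define
$$h_Y(w)=\frac1k\sum_{j=k}^{2k-1}\langle e_w^j,A_je_w^j\rangle_{L^2}.$$
Then $h_Y(w)=\mathbb E_wY$ for $w\in W$.

The map $w\mapsto e_w^j\otimes e_w^j$ is a feature map for $(w\cdot w')^{2j}$. The difference of its values at $w$ and $w'$ has trace norm $2\sqrt{1-(w\cdot w')^{2j}}\le2\sqrt j\,D(w,w')$. By (K2) and (3),
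$$\|h_Y\|\le C\sqrt m\,k^{3/4}Y_{\max},\qquad|h_Y(w)-h_Y(w')|\le C\sqrt k\,Y_{\max}D(w,w').\tag{23}$$

Next we choose the statistics. Let $\tilde w_k$ be the maximum likelihood estimate of $w\in W$ from $X_1,\dots,X_k$. Since $\kappa_0$ is convex, $\kappa(t)\le1+(\frac\pi2-1)t^2$. The usual bound by the Hellinger affinity gives
$$\mathbb P_w(\tilde w_k=w')\le\Big(\frac2\pi\kappa(w\cdot w')\Big)^k\le\exp\big(-kD(w,w')^2/3\big).$$
Put $J=\lceil\log_2(1/\eta)\rceil\le1/\eta$ and $k_i=\lceil6L_04^i\rceil$. With $\mathbb P_w$-probability at least $1-Jm\exp(-2L_0)\ge1-\eta$, we have $D(\tilde w_{k_i},w)\le2^{-i}$ for all $1\le i\le J$.

Set $Y_0=0$. For $i\ge1$, let $Y_i$ be the point of $[Y_{i-1}-2^{1-i},Y_{i-1}+2^{1-i}]$ nearest to $\phi(\tilde w_{k_i})$. On the event above, induction shows that this interval contains $\phi(w)$ and that $|Y_i-\phi(w)|\le2^{-i}$. Since $|Y_J|\le2$ always, $|\mathbb E_wY_J-\phi(w)|\le4\eta$.

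Finally, let $h=\sum_{i=1}^Jh_{Y_i-Y_{i-1}}$, with $k=k_i$ in the $i$-th term. Then $h(w)=\mathbb E_wY_J$ on $W$. Because $|Y_i-Y_{i-1}|\le2^{1-i}$, (23) gives
$$\|h\|\le C\sqrt m\,L_0^{3/4}\sum_{i\le J}2^{i/2}\le CL_0^{3/4}\sqrt{m/\eta}.$$
It also gives a Lipschitz constant of at most $CJ\sqrt{L_0}\le CL_0^{3/2}$. $\square$

## 5 A Matching Lower Bound for Weight Decay

This section shows that the factor $(d\lambda)^{1/3}$ in Theorem 1(a) is a property of the estimator. Weight decay can erase a group of cancelling neurons whose angular spread is of this order.

**Theorem 4.** *Let $\zeta$ be as in Theorem 1, and suppose $\zeta\le\lambda\le1/d$. There is a teacher satisfying Assumption 1 with $m=4$ for which the following holds with probability at least $1-\delta$. For either architecture and every width, every global minimizer of (1) satisfies*
$$\|\hat f-f^*\|_\infty\ge c\,(d\lambda)^{1/3}\ge c\,(d^2/n)^{1/6}.$$

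*Proof.* Write $x^{(i)}$ for the coordinates of $x$. For $0<\eta\le1/2$, let
$$f^*(x)=\frac1{16}\sum_{k=0}^3(-1)^k\binom3k\sigma\big(x^{(1)}+(k-1)\eta x^{(2)}\big).$$
Its total weight is at most $\frac12\sqrt{1+4\eta^2}\le1$. The linear parts of the four neurons cancel, so $f^*$ is even. At the second coordinate vector its value is $\eta/16$.

For fixed $x^{(2)}$, the function $x^{(1)}\mapsto f^*(x)$ is a difference of two translates of a tent function. It has integral zero, is supported in $|x^{(1)}|\le2\eta|x^{(2)}|$, and is bounded by $C\eta|x^{(2)}|$. For $w\in\mathbb S$, the function $x^{(1)}\mapsto\sigma(w\cdot x)\exp(-(x^{(1)})^2/2)$ has Lipschitz constant at most $C(1+|\sum_{i\ge2}w^{(i)}x^{(i)}|)$. Integrating first in $x^{(1)}$, we obtain
$$|\langle f^*,\sigma_w\rangle_P|=\frac1d\big|\mathbb Ef^*(X)\sigma(w\cdot X)\big|\le\frac{C\eta^3}d .$$
Choose $\eta=c(d\lambda)^{1/3}$ so that the right side is at most $\lambda/2$.

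Work on the event (4). Let $f_0=0$ in the plain architecture. In the skip architecture, let $f_0(x)=\theta\cdot x$ be the empirical least squares linear fit. Since $f^*$ is even, $\langle f^*,f_0\rangle_P=0$, and so
$$\frac{|\theta|^2}{2d}\le\|f_0\|_n^2=\langle y,f_0\rangle_n\le4\zeta_0|\theta| .$$
Hence $|\langle f_0,\sigma_w\rangle_n|\le|\theta|/d\le8\zeta_0$. In both architectures,
$$\sup_{w\in\mathbb S}|\langle y-f_0,\sigma_w\rangle_n|\le\frac\lambda2+10\zeta_0\le\frac{3\lambda}4 .$$

In the skip case, $y-f_0$ is also empirically orthogonal to all linear functions. By convexity of the squared loss, the objective (2) of any student is therefore at least
$$\frac12\|y-f_0\|_n^2+\frac\lambda4\sum_j|\hat a_j| .$$
So every minimizer has $\hat a_j=0$ for all $j$ and is a linear function. Since $f^*$ is even, any linear function has error at least $\eta/16$ at the second coordinate vector or at its negative. $\square$

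For each fixed $m\ge4$, Theorems 1(a) and 4 determine the worst-case uniform error in the skip architecture. Up to logarithmic factors it is $(d\lambda)^{1/3}$ throughout the range $\zeta\le\lambda\le1/(md)$.

## 6 Conclusion and Discussion

We have shown that a wide two-layer ReLU network that globally minimizes the weight decay objective recovers any narrow bias-free teacher at every point of the sphere, from polynomially many noisy samples. No separation between neurons is needed. With a linear skip connection the error is $\tilde O(m^{4/3}(d^2/n)^{1/6})$, and its dependence on $d$ and $n$ is sharp for regularization above the noise level.

Several questions remain. First, we do not know the optimal power of $m$, or the optimal rate in the plain architecture. Second, Theorem 4 concerns weight decay with $\lambda\ge\zeta$ and is not a minimax lower bound over all estimators. Smaller values of $\lambda$, including minimum-norm interpolation, are not covered. Third, Lemma 1 uses the explicit kernel of a rotation-invariant input distribution, so other distributions need a new positivity inequality. Finally, our results are statistical and give no bound on the time needed to minimize (1). Since the proof uses only a norm bound and optimality conditions on the residual correlation, it may be possible to apply Proposition 2 along a training trajectory.
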